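\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\Vert#1\Vert}

\title{Karush-Kuhn-Tucker characterizations of Pareto minimizers in quasiconvex programming without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vector problems with semistrictly quasiconvex objective functions and an arbitrary family of quasiconvex inequality constraints, all of class C$^1$. We introduce a normalized sequential Karush-Kuhn-Tucker condition. We prove that a feasible point is weakly efficient if and only if it satisfies this condition or minimizes one of the objectives over the whole domain. No constraint qualification is assumed, and the gradients may vanish. Efficient points are characterized in the same way. The results cover the problems with second-order pseudoconvex objectives, for which Ivanov obtained necessary conditions of Fritz John type and sufficient conditions of Karush-Kuhn-Tucker type. We also prove that his sufficient conditions are necessary under the first-order Guignard constraint qualification, and under no weaker one. Examples show that neither the sequences nor the continuity of the gradients can be removed from the main result.
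\end{abstract}

\section{Introduction}

One purpose of generalized convexity in vector optimization is to make multiplier rules both necessary and sufficient. In quasiconvex programming there are two obstacles. The necessity of the Karush-Kuhn-Tucker (in short, KKT) conditions requires a constraint qualification (in short, CQ), and their sufficiency may fail where the gradient of an objective vanishes.

We address both obstacles for the problem

\bigskip
Minimize $\quad f(x)=(f_1(x),\dots,f_n(x))\quad$ subject to $\quad g_j(x)\le 0,\ j\in J$.\hfill (VP)

\bigskip\noindent
The functions are defined on an open convex set $X\subset\R^s$, and the index set $J$ may be infinite.

Our starting point is a theorem of Ivanov \cite[Theorem 1]{iv13}. It concerns C$^1$ problems with second-order pseudoconvex objectives and finitely many quasiconvex constraints, whose data have second-order directional derivatives. At a weakly efficient point, every critical direction has second-order multipliers $(\lambda,\mu)\ne(0,0)$. Conversely, the point is weakly efficient if every critical direction has such multipliers with $\lambda\ne0$. These two conditions are not equivalent. The second-order Mangasarian-Fromovitz CQ (in short, SOMFCQ) of \cite{iv13} gives $\lambda\ne0$ for one direction only, and this direction need not be critical. Related sufficient conditions are proved in \cite{gi08,tywx}. Necessary conditions with $\lambda\ne0$ were obtained in \cite{iv14,xtwy,tu25} under second-order CQs of Zangwill, Abadie or Mangasarian-Fromovitz type.

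Constraint qualifications can be avoided by using sequences; see \cite{jld} for convex programs and \cite{ahm} for the approximate KKT condition. Giorgi, Jim\'enez and Novo \cite{gjn} proved that the latter condition is necessary for weak efficiency, and sufficient for convex data; see also \cite{tyw}. It is not sufficient for second-order pseudoconvex data, since it holds at the origin for the function $x|x|$. Other characterizations in quasiconvex programming replace gradients by subdifferentials of Greenberg-Pierskalla type, which are defined through the level sets; see Suzuki \cite{suz} and Kanzi and Soleimani-damaneh \cite{ks}. Their KKT forms use a CQ. Caro, Correa and Hantoute \cite{cch} recently treated infinitely many quasiconvex constraints by means of Fr\'echet subgradients at nearby points, which may differ from one function to another.

In Section \ref{s3}, we characterize weak efficiency, without any CQ, through the gradient of the ordinary Lagrange function along one sequence of points. The objectives need only be semistrictly quasiconvex. This class contains the second-order pseudoconvex functions, and we show that it cannot be enlarged. Our condition is the approximate KKT condition with a sign restriction as in \cite{bo}, and with the normalization $\sum_i\lambda_i=1$ replaced by $\sum_i\lambda_i\norm{\nabla f_i(x)}=1$. If no objective gradient vanishes at the solution, then the two normalizations are equivalent, and necessity follows from the known penalty argument. The new point is that necessity persists when gradients vanish. We prove this by induction on the dimension and a lemma of Sard type.

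In Section \ref{s4}, we return to the second-order conditions of \cite{iv13}. We show that they characterize weak efficiency under the first-order Guignard CQ, and that this CQ is the weakest possible. Thus, for this class of problems, the second-order Zangwill CQ can be deleted from \cite[Theorem 2]{iv14}. We need there neither continuous gradients nor the existence of second-order directional derivatives.

In Section \ref{s5}, we characterize the efficient points, again without a CQ.

\section{Preliminaries}

We denote by $B(x,r)$ the closed Euclidean ball with center $x$ and radius $r$. The normal cone to a convex set $C$ at $c\in C$ is
\[
N(C,c)=\{v\in\R^s\mid\ip{v}{x-c}\le0\ \text{ for all }x\in C\}.
\]

Let $S$ be the feasible set of (VP). A point $\bar x\in S$ is \emph{weakly efficient}, or a weak global Pareto minimizer, if no $x\in S$ satisfies $f_i(x)<f_i(\bar x)$ for all $i$. It is \emph{efficient} if no $x\in S$ satisfies $f(x)\ne f(\bar x)$ and $f_i(x)\le f_i(\bar x)$ for all $i$. Let $\R^{(J)}_+$ be the set of nonnegative families $(\mu_j)_{j\in J}$ with finitely many nonzero terms. The Lagrange function is
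\[
L(x,\lambda,\mu)=\sum_{i=1}^n\lambda_if_i(x)+\sum_{j\in J}\mu_jg_j(x),\qquad\lambda\in\R^n_+,\quad\mu\in\R^{(J)}_+,
\]
and $\nabla L$ is its gradient with respect to $x$.

A function $h:X\to\R$ is \emph{quasiconvex} if its lower level sets are convex. It is \emph{semistrictly quasiconvex} if
\[
x,y\in X,\quad h(y)<h(x),\quad 0<t<1\quad\Longrightarrow\quad h(x+t(y-x))<h(x).
\]
In this case every local minimizer of $h$ is global. A continuous semistrictly quasiconvex function is quasiconvex \cite[Chapter 9]{man}. Hence, if $c\in X$ does not minimize such a function $h$, then
\begin{equation}\label{dense}
\{x\in X\mid h(x)<h(c)\}\ \text{ is convex and dense in }\ \{x\in X\mid h(x)\le h(c)\}.
\end{equation}

For a differentiable function $h$, put
\[
h''_-(x,d)=\liminf_{t\to+0}\,2t^{-2}\,[h(x+td)-h(x)-t\ip{\nabla h(x)}{d}].
\]
We write $h''(x,d)$ when the limit exists in $[-\infty,+\infty]$.

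\begin{definition}[Ginchev and Ivanov \cite{gi07}]
A differentiable function $h:X\to\R$ is \emph{second-order pseudoconvex} if, whenever $h(y)<h(x)$, either $\ip{\nabla h(x)}{y-x}<0$, or $\ip{\nabla h(x)}{y-x}=0$ and $h''(x,y-x)$ exists and is negative.
\end{definition}

\begin{lemma}[{\cite[Theorem 4]{gi07}; see also \cite[Lemma 3]{iv13}}]\label{lgi}
A second-order pseudoconvex function on $X$ is semistrictly quasiconvex.
\end{lemma}

The converse fails, as the function $x^3$ shows. The next three lemmas are also known in essence. We include their short proofs. The first one underlies the normalized subgradient methods of quasiconvex minimization; see \cite{kiw}.

\begin{lemma}\label{lgrad}
Let $h$ be differentiable and quasiconvex on $X$, and let $x\in X$, $r\ge0$. If $B(y,r)\subset X$ and $h\le h(x)$ on $B(y,r)$, then
\[
\ip{\nabla h(x)}{y-x}\le-r\norm{\nabla h(x)}.
\]
In particular, $h(y)\le h(x)$ implies $\ip{\nabla h(x)}{y-x}\le0$. The last inequality is strict if $h(y)<h(x)$ and $\nabla h(x)\ne0$.
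\end{lemma}
\begin{proof}
For $\norm u\le1$ we have $h\le h(x)$ on the segment $[x,y+ru]$. Hence $\ip{\nabla h(x)}{y+ru-x}\le0$. Take the maximum over $u$.
\end{proof}

For a fixed point $\bar x\in S$ and $l=1,\dots,n$, consider the scalar problem

\bigskip
Minimize $\ f_l(x)\ $ subject to $\ g_j(x)\le0,\ j\in J,\quad f_i(x)-f_i(\bar x)\le0,\ i\ne l$.\hfill (P$_l$)

\begin{lemma}[Luc and Schaible \cite{ls}]\label{lls}
Let the $f_i$ be continuous and semistrictly quasiconvex, and let $S$ be convex. If $\bar x$ is weakly efficient, then it solves {\rm(P$_l$)} for some $l$.
\end{lemma}
\begin{proof}
We may assume that $n\ge2$. Suppose that every (P$_l$) has a feasible point $y^l$ with $f_l(y^l)<f_l(\bar x)$, and let $y\in S$ be the arithmetic mean of $y^1,\dots,y^n$. Fix $l$. The point $y$ is a strict convex combination of $y^l$ and the mean $z$ of the other points, and $f_l(z)\le f_l(\bar x)$. We get $f_l(y)<f_l(\bar x)$, from quasiconvexity if $f_l(z)<f_l(\bar x)$, and from semistrict quasiconvexity otherwise. So $\bar x$ is not weakly efficient.
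\end{proof}

The last lemma comes from the standard penalty argument, as used in \cite{bo}.

\begin{lemma}\label{lpen}
Let $h$ be differentiable and quasiconvex on $X$. Let $c\in X$ and $C=\{x\in X\mid h(x)\le h(c)\}$. For every unit vector $a\in N(C,c)$ there are points $x^k\to c$ with $\nabla h(x^k)\ne0$ and $\nabla h(x^k)/\norm{\nabla h(x^k)}\to a$.
\end{lemma}
\begin{proof}
Put $p(x)=\max\{h(x)-h(c),0\}$. Let $x^k$ minimize
\[
\norm{x-c}^2-\ip{a}{x-c}+kp(x)^2
\]
over a ball $B(c,r)\subset X$ with $r>0$. The minimal value is at most $0$. Hence every cluster point $x^*$ of $(x^k)$ lies in $C$ and satisfies $\norm{x^*-c}^2\le\ip{a}{x^*-c}\le0$. Thus $x^k\to c$. For large $k$ the point $x^k$ is interior to the ball, so
$2kp(x^k)\nabla h(x^k)=a-2(x^k-c)\to a$.
\end{proof}

\section{Necessary and sufficient conditions for weak efficiency without constraint qualifications}\label{s3}

In this section, we prove the main result and examine its hypotheses. It uses the following condition.

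\begin{definition}\label{dn}
The \emph{normalized KKT condition} (in short, NKKT) for (VP) holds at a point $\bar x\in X$ if there are sequences $x^k\to\bar x$ in $X$, $\lambda^k\in\R^n_+$ and $\mu^k\in\R^{(J)}_+$ such that
\begin{gather}
\nabla L(x^k,\lambda^k,\mu^k)\to0,\qquad\mu^k_jg_j(x^k)\ge0\quad\text{for all }j\text{ and }k,\label{n1}\\
\sum_{i=1}^n\lambda^k_i\norm{\nabla f_i(x^k)}=1\quad\text{for all }k.\label{n2}
\end{gather}
\end{definition}

The definition does not require $\bar x$ to be feasible. A diagonal argument shows that the set of points where NKKT holds is closed in $X$.

To prove necessity, we shall relax the constraints so that their gradients do not vanish at the solution of the relaxed problem. Sard's theorem is not available, because it fails for C$^1$ functions of several variables \cite{whi}. The next lemma replaces it. Its proof adapts the classical method of covering the singular points of a convex function by countably many Lipschitz graphs; see \cite{zaj}.

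\begin{lemma}\label{lsard}
Let $B\subset X$ be a closed ball and let $\tau>0$. For $t\in(0,\tau)$, let $C_t$, $D_t$ be convex sets and $c_t\in B\cap C_t\cap D_t$. Suppose that

{\rm(a)} $C_u\subset C_t$ and $D_t\subset D_u$ whenever $t<u$;

{\rm(b)} $N(C_t,c_t)\cup N(D_t,c_t)$ spans $\R^s$ for every $t$.

\noindent
Then, for every $\varphi\in{\rm C}^1(X)$, the set $\{\varphi(c_t)\mid 0<t<\tau,\ \nabla\varphi(c_t)=0\}$ has Lebesgue measure zero.
\end{lemma}
\begin{proof}
By (b), for every $t$ there are a basis $v_1(t),\dots,v_s(t)$ of $\R^s$ and a number $p(t)\in\{0,\dots,s\}$ such that
\[
v_l(t)\in N(C_t,c_t)\ \text{ for }l\le p(t),\qquad-v_l(t)\in N(D_t,c_t)\ \text{ for }l>p(t).
\]
Multiplying the basis by a large positive number, we may assume that
\[
\sum_{l=1}^s|\ip{v_l(t)}{w}|\ge(3s+1)\norm w\quad\text{for all }w\in\R^s.
\]
Choose $q_l(t)\in\mathbb Q^s$ with $\norm{q_l(t)-v_l(t)}\le1$. The values of $(p(t),q_1(t),\dots,q_s(t))$ divide $(0,\tau)$ into countably many classes. It is enough to treat one class $T$. Denote its value by $(p,q_1,\dots,q_s)$, and put $q=q_1+\dots+q_s$.

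Let $t,u\in T$, $t<u$, and $w=c_t-c_u$. Since $c_u\in C_t$, we have $\ip{v_l(t)}{w}\ge0$ for $l\le p$. Since $c_t\in D_u$, we have $\ip{v_l(u)}{w}\ge0$ for $l>p$. In both cases $\ip{q_l}{w}\ge-\norm w$, whence $|\ip{q_l}{w}|\le\ip{q_l}{w}+2\norm w$. Therefore
\[
(3s+1)\norm w\le\sum_{l=1}^s|\ip{q_l}{w}|+s\norm w\le\ip qw+3s\norm w.
\]
This proves that
\begin{equation}\label{lip}
\norm{c_t-c_u}\le|\ip{q}{c_t}-\ip{q}{c_u}|\quad\text{for all }t,u\in T.
\end{equation}

Put $Z=\{c_t\mid t\in T,\ \nabla\varphi(c_t)=0\}$, and let $\varepsilon>0$. Since $\nabla\varphi$ is uniformly continuous on $B$, there is $\delta>0$ such that $|\varphi(x)-\varphi(y)|\le\varepsilon\norm{x-y}$ for all $x,y\in Z$ with $\norm{x-y}\le\delta$. Let $\ell$ be the length of the interval $\{\ip qx\mid x\in B\}$. Divide this interval into $M$ equal parts, where $\ell/M\le\delta$. By (\ref{lip}), this divides $Z$ into at most $M$ sets of diameter at most $\ell/M$. Their images under $\varphi$ have diameter at most $\varepsilon\ell/M$. So the outer measure of $\varphi(Z)$ is at most $\varepsilon\ell$, and $\varepsilon$ is arbitrary.
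\end{proof}

\begin{theorem}\label{main}
Let the functions $f_i$, $i=1,\dots,n$, be semistrictly quasiconvex, let the functions $g_j$, $j\in J$, be quasiconvex, and let all of them be of class {\rm C}$^1$ on $X$. A feasible point $\bar x$ is weakly efficient if and only if at least one of the following conditions holds:

{\rm(i)} $\bar x$ minimizes some $f_i$ over $X$;

{\rm(ii)} NKKT holds at $\bar x$.
\end{theorem}

\begin{proof}
\emph{Necessity for $n=1$.} Write $h=f_1$, and let $K$ be the set of points of $X$ where NKKT holds. We must show that every solution which does not minimize $h$ over $X$ belongs to $K$. We use induction on $s$. For $s=0$ there is no such solution. Let $s\ge1$, and assume the claim for all problems in dimension $s-1$.

\smallskip
\emph{Step 1. Let $c$ be a solution which does not minimize $h$ over $X$, and let $C=\{x\in X\mid h(x)\le h(c)\}$. If $N(C,c)\cup N(S,c)$ does not span $\R^s$, then $c\in K$.}

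Choose a unit vector $e$ orthogonal to both cones. Put $W=e^\perp$ and $H=c+W$, and let $P$ be the orthogonal projection onto $W$.

The point $c$ does not minimize $h$ over $X\cap H$. Otherwise the convex set $\{x\in X\mid h(x)<h(c)\}$ would miss $H$, and so it would lie on one side of $H$. By (\ref{dense}), either $e$ or $-e$ would belong to $N(C,c)\subset W$, which is impossible.

Hence the induction hypothesis applies to the restriction of the problem to $X\cap H$, whose gradients are $P\nabla h$ and $P\nabla g_j$. We obtain $x^k\to c$, $\lambda^k>0$ and $\mu^k\in\R^{(J)}_+$ with $\mu^k_jg_j(x^k)\ge0$ and
\[
\lambda^k\norm{P\nabla h(x^k)}=1,\qquad P\nabla L(x^k,\lambda^k,\mu^k)\to0.
\]
Divide $(\lambda^k,\mu^k)$ by $\lambda^k\norm{\nabla h(x^k)}\ge1$, and keep the notation. Then the vectors
\[
a^k=\lambda^k\nabla h(x^k),\qquad b^k=\sum_{j\in J}\mu^k_j\nabla g_j(x^k)
\]
satisfy $\norm{a^k}=1$ and $P(a^k+b^k)\to0$. Passing to a subsequence, assume that $a^k\to a$.

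If $h(y)<h(c)$, then $h(y)<h(x^k)$ for large $k$, and Lemma \ref{lgrad} gives $\ip{a^k}{y-x^k}\le0$. Together with (\ref{dense}), this shows that $a\in N(C,c)\subset W$.

If $y\in S$ and $\mu^k_j>0$, then $g_j(y)\le0\le g_j(x^k)$. By Lemma \ref{lgrad},
\begin{equation}\label{bk}
\ip{b^k}{y-x^k}\le0\quad\text{for all }y\in S.
\end{equation}
Suppose that $(b^k)$ is unbounded. Along a subsequence, $\norm{b^k}\to\infty$ and $b^k/\norm{b^k}$ tends to a unit vector $v$. By (\ref{bk}), $v\in N(S,c)\subset W$. But $Pv=0$, because $(Pb^k)$ is bounded. This is a contradiction. So we may assume that $b^k\to b$, and (\ref{bk}) gives $b\in N(S,c)\subset W$. Consequently $a+b=P(a+b)=0$. Thus $a^k+b^k\to0$, and $c\in K$.

Note that Step 1 is valid for every scalar problem in $\R^s$ which satisfies the hypotheses of the theorem. From now on, $\bar x$ is a solution, and $z\in X$ is a point with $h(z)<h(\bar x)$.

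\smallskip
\emph{Step 2. If there is a solution $y\ne\bar x$, then $\bar x\in K$.}

Every point $c$ of the open segment $(\bar x,y)$ is a solution. The segment lies in $C\cap S$, so both cones of Step 1 are orthogonal to $y-\bar x$. Hence $c\in K$. Since $K$ is closed in $X$, we get $\bar x\in K$.

\smallskip
\emph{Step 3. Relaxation of the constraints.}

It remains to consider the case when $\bar x$ is the only solution. Let $r>0$ be any number so small that $B=B(\bar x,r)\subset X$ and $h>h(z)$ on $B$. Since $K$ is closed in $X$, it is enough to prove that $K\cap B\ne\emptyset$.

The set
\[
\Sigma=\{x\mid\norm{x-\bar x}=r,\ h(x)\le h(\bar x)\}
\]
is compact, and it contains a point of the segment $[\bar x,z]$. By uniqueness, it contains no feasible point. So finitely many of the open sets $\{g_j>0\}$, say those with $j\in F$, cover $\Sigma$. Put $G=\max_{j\in F}g_j$ and $\tau=\min_\Sigma G>0$. For $0<t<\tau$, consider the problem

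\medskip
Minimize $\quad h(x)\quad$ subject to $\quad g_j(x)-t\le0,\ j\in F$,\hfill (R$_t$)

\medskip\noindent
with feasible set $D_t$. The convex set $\{x\in D_t\mid h(x)\le h(\bar x)\}$ contains $\bar x$ and misses the boundary of $B$. Hence it is a compact subset of $B$, and (R$_t$) has a solution $c_t\in B$. Since $h(c_t)>h(z)$, the point $c_t$ is not a local minimizer of $h$ on $X$. Therefore $G(c_t)=t$.

Put $C_t=\{x\in X\mid h(x)\le h(c_t)\}$. For $t<u$ we have $D_t\subset D_u$, so $h(c_u)\le h(c_t)$ and $C_u\subset C_t$.

Suppose that $N(C_t,c_t)\cup N(D_t,c_t)$ does not span $\R^s$ for some $t$. By Step 1, NKKT for (R$_t$) holds at $c_t$. The inequality $\mu^k_j(g_j(x^k)-t)\ge0$ implies $\mu^k_jg_j(x^k)\ge0$. Extending $\mu^k$ by zero outside $F$, we get $c_t\in K\cap B$, as required. So we may assume that all hypotheses of Lemma \ref{lsard} hold.

\smallskip
\emph{Step 4. Choice of a regular level.}

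Apply Lemma \ref{lsard} to $\varphi=g_j$ for each $j\in F$. It shows that the numbers $t$ with $g_j(c_t)=t$ and $\nabla g_j(c_t)=0$ form a null set. Fix $t\in(0,\tau)$ outside these finitely many null sets, and put
\[
c=c_t,\qquad A=\{j\in F\mid g_j(c)=t\}.
\]
For $j\in A$ we have $\nabla g_j(c)\ne0$ and $g_j(\bar x)\le0<g_j(c)$. Lemma \ref{lgrad} gives $\ip{\nabla g_j(c)}{\bar x-c}<0$. Thus the constraints of (R$_t$) satisfy the Mangasarian-Fromovitz CQ at $c$.

The nonempty convex sets $\{x\in X\mid h(x)<h(c)\}$ and $D_t$ are disjoint. By the separation theorem and (\ref{dense}), there is a unit vector $a$ such that $\ip ax\le\ip ay$ for all $x\in C_t$ and $y\in D_t$. Since $c\in C_t\cap D_t$, we have $a\in N(C_t,c)$, and $c$ minimizes $\ip a\cdot$ over $D_t$. The classical KKT theorem, applied to this linear function, gives numbers $\mu_j\ge0$ with
\[
a+\sum_{j\in A}\mu_j\nabla g_j(c)=0.
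\]
Take points $x^k\to c$ as in Lemma \ref{lpen}. The gradients $\nabla g_j$ are continuous, so
\[
\frac{\nabla h(x^k)}{\norm{\nabla h(x^k)}}+\sum_{j\in A}\mu_j\nabla g_j(x^k)\to0.
\]
Moreover, $g_j(x^k)\to t>0$ for $j\in A$. Hence $c\in K\cap B$, and the induction is complete.

\medskip
\emph{Necessity for arbitrary $n$.} Let $\bar x$ be weakly efficient, and suppose that (i) fails. By Lemma \ref{lls}, $\bar x$ solves some problem (P$_l$). Its constraints are quasiconvex and of class C$^1$. The scalar case gives sequences $x^k\to\bar x$, $\lambda^k$, $\mu^k$ which satisfy (\ref{n1}) and $\lambda^k_l\norm{\nabla f_l(x^k)}=1$. Here $\lambda^k_i$, $i\ne l$, is the multiplier of the constraint $f_i(x)-f_i(\bar x)\le0$. Dividing $(\lambda^k,\mu^k)$ by $\sum_i\lambda^k_i\norm{\nabla f_i(x^k)}\ge1$, we obtain (ii).

\medskip
\emph{Sufficiency.} Condition (i) clearly implies weak efficiency. Let (ii) hold, and suppose that some $y\in S$ satisfies $f_i(y)<f_i(\bar x)$ for all $i$. There is $r>0$ such that $B(y,r)\subset X$ and $f_i\le f_i(x^k)$ on $B(y,r)$ for all $i$ and all large $k$. Also, $g_j(y)\le g_j(x^k)$ whenever $\mu^k_j>0$. Lemma \ref{lgrad} and (\ref{n2}) give
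\[
\ip{\nabla L(x^k,\lambda^k,\mu^k)}{y-x^k}\le-r\sum_{i=1}^n\lambda^k_i\norm{\nabla f_i(x^k)}=-r.
\]
The left-hand side tends to zero, a contradiction.
\end{proof}

Since no CQ is needed, the theorem also covers a constraint $x\in\Omega$ with $\Omega$ closed and convex: write it as ${\rm dist}^2(x,\Omega)\le0$. For the problems of \cite[Theorem 1]{iv13} we obtain the following statement.

\begin{corollary}
Let $J$ be finite and $\bar x\in S$. Let the $f_i$ be second-order pseudoconvex and the $g_j$ be quasiconvex. Suppose that the $f_i$ and the constraints active at $\bar x$ are of class {\rm C}$^1$, and that the other constraints are continuous at $\bar x$. Then $\bar x$ is weakly efficient if and only if NKKT holds at $\bar x$ for the problem with the active constraints only, or there is an index $i$ such that
\[
\nabla f_i(\bar x)=0,\qquad(f_i)''_-(\bar x,d)\ge0\quad\text{for all }d\in\R^s.
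\]
\end{corollary}
\begin{proof}
By Lemma \ref{lgi}, the $f_i$ are semistrictly quasiconvex. Suppose that $y$ satisfies the active constraints and $f_i(y)<f_i(\bar x)$ for all $i$. Then the points of $(\bar x,y]$ close to $\bar x$ are feasible and satisfy the same strict inequalities. So the inactive constraints can be deleted. By second-order pseudoconvexity, the displayed condition holds exactly when $\bar x$ minimizes $f_i$ over $X$. Now apply Theorem \ref{main}.
\end{proof}

In the next example, Theorem \ref{main} finds all weakly efficient points, while the sufficient conditions of \cite{iv13} find none.

\begin{example}\label{ex1}
Let $X=\R^3$ and $f_i=\psi_i|\psi_i|$, $i=1,2$, where
\[
\psi_1=x_2+x_3^2,\qquad\psi_2=x_2+(x_3-1)^2.
\]
Let $g_1=x_2^4+x_1$ and $g_2=x_2^4-x_1$. The $\psi_i$ are convex and $\nabla f_i=2|\psi_i|\nabla\psi_i$. If $\psi_i(x)=0$, then $f_i''(x,d)=2\alpha|\alpha|$ with $\alpha=\ip{\nabla\psi_i(x)}{d}$. Hence the $f_i$ are second-order pseudoconvex. They have no minimizers over $X$. The feasible points are $\bar x=(0,0,\theta)$, $\theta\in\R$.

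Let $0\le\theta\le1$ and $x^k=(0,-1/k,\theta)$. For large $k$ we have $\psi_i(x^k)\ne0$, so we can choose $\lambda^k\in\R^2_+$ with
\[
\lambda^k_1\nabla f_1(x^k)+\lambda^k_2\nabla f_2(x^k)=(1-\theta)\nabla\psi_1(x^k)+\theta\nabla\psi_2(x^k)=(0,1,0).
\]
Both constraints are positive at $x^k$, and $\mu^k_1=\mu^k_2=k^3/8$ gives $\nabla L=0$. After rescaling, NKKT holds. If $\theta\notin[0,1]$, then near $\bar x$ the third components of the vectors $\nabla\psi_i/\norm{\nabla\psi_i}$ have the same sign and stay away from zero, so NKKT fails. Thus $\bar x$ is weakly efficient exactly when $0\le\theta\le1$.

The sufficient conditions of \cite{iv13} are conditions (\ref{so}) below with $\lambda\ne0$. For $0<\theta<1$, the equation $\nabla L(\bar x,\lambda,\mu)=0$ forces $\lambda=0$. For $\theta=0$ it forces $\lambda_2=0$, and the second-order sum in the critical direction $(0,-1,0)$ equals $-2\lambda_1$. The case $\theta=1$ is symmetric.
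\end{example}

The following example shows that points other than $\bar x$ must be used, even under SOMFCQ. This CQ asks for a direction $d$ such that every active constraint satisfies either $\ip{\nabla g_j(\bar x)}{d}<0$, or $\ip{\nabla g_j(\bar x)}{d}=0$ and $g_j''(\bar x,d)<0$.

\begin{example}\label{ex2}
Let $X=\R$, $f(x)=-x$ and $\bar x=0$. Consider two problems, one with the constraint $g\le0$ and one with the constraint $\tilde g\le0$, where
\[
g(x)=\begin{cases}-x^2,&x\le0,\\ e^{-1/x},&x>0,\end{cases}\qquad
\tilde g(x)=\begin{cases}-x^2,&x\le0,\\ 0,&x>0.\end{cases}
\]
Both satisfy the standing hypotheses of \cite[Theorem 1]{iv13}, and SOMFCQ holds with $d=-1$. The one-sided derivatives of $g$ and $\tilde g$ of every order coincide at $0$. The point $0$ solves the first problem but not the second. So no condition on the derivatives at $\bar x$ alone is both necessary and sufficient.

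For the first problem, NKKT holds with $x^k=1/k$, $\lambda^k=1$ and $\mu^k=1/g'(1/k)$. For the second, $\mu\tilde g(x)\ge0$ implies $\mu\tilde g'(x)=0$, so NKKT fails.
\end{example}

Theorem \ref{main} is false for data which are merely differentiable.

\begin{example}
Take a measurable set $E\subset\R$ such that $E$ and $\R\setminus E$ have positive measure in every interval. By the Lebesgue density theorem, we can remove null sets from them to obtain disjoint $F_\sigma$ sets $E_1$, $E_2$, each having density one at all of its points. Zahorski \cite[Lemma 11]{zah} proved that for any such set $E_i$ there is an approximately continuous function $\varphi_i:\R\to[0,1]$ which is positive exactly on $E_i$. A bounded approximately continuous function is everywhere the derivative of its integral. Hence
\[
f(x)=-\int_0^x\varphi_1(t)\,dt,\qquad g(x)=\int_0^x\varphi_2(t)\,dt
\]
are differentiable and strictly monotone, and $f'g'\equiv0$. The point $0$ minimizes $f$ subject to $g\le0$, but not over $\R$. NKKT fails, because $\lambda|f'(x)|=1$ implies $g'(x)=0$ and $\nabla L(x,\lambda,\mu)=-1$.
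\end{example}

Finally, the class of objectives cannot be enlarged, even for $n=1$.

\begin{proposition}
Let $h\in{\rm C}^1(X)$. Suppose that the equivalence in Theorem \ref{main} holds at every feasible point of every problem with objective $h$ and one convex {\rm C}$^1$ constraint. Then $h$ is semistrictly quasiconvex.
\end{proposition}
\begin{proof}
Suppose that $h$ is not quasiconvex. Then there are $x,y\in X$ and $t_0\in(0,1)$ such that $\varphi(t)=h(x+t(y-x))$ satisfies $\varphi(t_0)>M:=\max\{h(x),h(y)\}$. Let $t_1$ be the largest $t\in[0,t_0]$ with $\varphi(t)=M$. By the mean value theorem, some $t\in(t_1,t_0)$ satisfies $\varphi'(t)>0$, and also $\varphi(t)>M$. Put $\bar x=x+t(y-x)$ and $g(u)=-\ip{\nabla h(\bar x)}{u-\bar x}$. NKKT holds at $\bar x$ with $x^k=\bar x$. But $g(y)<0$ and $h(y)<h(\bar x)$, a contradiction. So $h$ is quasiconvex.

Let $\bar x$ be a local minimizer of $h$. For small $r>0$, it solves the problem with the constraint $\norm{x-\bar x}^2-r^2\le0$. This constraint is negative near $\bar x$, so NKKT fails. Hence $\bar x$ minimizes $h$ over $X$.

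Now let $h(y)<h(x)$ and $z=(1-t)x+ty$ with $0<t<1$. Since $x$ is not a local minimizer, there are points $x'$ arbitrarily close to $x$ with $h(x')<h(x)$. Write $z=(1-t)x'+ty'$. If $x'$ is close enough to $x$, then $y'\in X$ and $h(y')<h(x)$. Quasiconvexity gives $h(z)<h(x)$.
\end{proof}

\section{Second-order conditions under the weakest constraint qualification}\label{s4}

In this section, we determine the constraints for which the second-order conditions of \cite{iv13} characterize weak efficiency. By Example \ref{ex2}, SOMFCQ is not enough.

Let $J$ be finite, $\bar x\in S$, and $A(\bar x)=\{j\in J\mid g_j(\bar x)=0\}$. Put
\begin{gather*}
\Lambda(\bar x)=\{d\in\R^s\mid\ip{\nabla g_j(\bar x)}{d}\le0,\ j\in A(\bar x)\},\\
T(\bar x)={\rm cl}\,\{\alpha(y-\bar x)\mid\alpha\ge0,\ y\in S\}.
\end{gather*}
For quasiconvex constraints, $S$ is convex, $T(\bar x)$ is its tangent cone, and $T(\bar x)\subset\Lambda(\bar x)$ by Lemma \ref{lgrad}. The Guignard CQ then coincides with the Abadie CQ and reads $T(\bar x)=\Lambda(\bar x)$.

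A direction $d\in\Lambda(\bar x)$ is \emph{critical} if $\ip{\nabla f_i(\bar x)}{d}\le0$ for all $i$. We call $(\lambda,\mu)\in\R^n_+\times\R^{(J)}_+$ a \emph{second-order multiplier} for $d$ if $\mu_j=0$ for $j\notin A(\bar x)$ and
\begin{equation}\label{so}
\nabla L(\bar x,\lambda,\mu)=0,\qquad\sum_{\lambda_i>0}\lambda_i(f_i)''_-(\bar x,d)+\sum_{\mu_j>0}\mu_j(g_j)''_-(\bar x,d)\ge0.
\end{equation}
The inequality includes the requirement that no term equals $-\infty$. When the second-order directional derivatives exist, these are the conditions of \cite{iv13}. We denote by $e_1,\dots,e_n$ the standard basis of $\R^n$.

\begin{theorem}\label{second}
Let $J$ be finite and $\bar x\in S$. Let the $f_i$ be second-order pseudoconvex and the $g_j$ be quasiconvex. Suppose that the active constraints are differentiable on $X$, and that the other constraints are continuous at $\bar x$.

{\rm(a)} If $\bar x$ is weakly efficient, then every critical direction has a second-order multiplier $(\lambda,\mu)\ne(0,0)$.

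{\rm(b)} If $\bar x$ is weakly efficient and the Guignard CQ holds, then every critical direction has a second-order multiplier with $\lambda\ne0$. Moreover, either one such multiplier serves all critical directions, or each critical direction has a multiplier among $(e_1,0),\dots,(e_n,0)$.

{\rm(c)} If every critical direction has a second-order multiplier with $\lambda\ne0$, then $\bar x$ is weakly efficient.

{\rm(d)} If the Guignard CQ fails, then there are linear objectives for which $\bar x$ is weakly efficient, but no direction has a second-order multiplier with $\lambda\ne0$.
\end{theorem}

The main assertion is (b). Parts (a) and (c) are those of \cite[Theorem 1]{iv13} under weaker smoothness. The proof of (c) follows \cite{gi08,iv13}, and (d) is the argument of Gould and Tolle \cite{gt}.

\begin{proof}
By Lemma \ref{lgi}, the $f_i$ are semistrictly quasiconvex, hence quasiconvex. Consider the list of all objectives and all active constraints. Let $\Phi_1$ consist of its members with nonzero gradient at $\bar x$, and $\Phi_0$ of the others. We use two observations. The first rests on a property of quasiconvex functions which goes back to Arrow and Enthoven \cite{ae}.

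\smallskip
(I) \emph{Let $(\lambda,\mu)\ge0$ be supported on $\Phi_1$, and let $\nabla L(\bar x,\lambda,\mu)=0$. Then $(\lambda,\mu)$ is a second-order multiplier for every critical direction $d$.}

Indeed, $\ip{\nabla L}{d}=0$ is a sum of nonpositive terms. So $\ip{\nabla\varphi(\bar x)}{d}=0$ for every function $\varphi$ with a positive multiplier. Since $\nabla\varphi(\bar x)\ne0$, the last assertion of Lemma \ref{lgrad} gives $\varphi(\bar x+td)\ge\varphi(\bar x)$ for small $t>0$. Hence $\varphi''_-(\bar x,d)\ge0$.

\smallskip
(II) \emph{Let $\varphi\in\Phi_0$ and $\varphi''_-(\bar x,d)<0$. Then $\varphi(\bar x+td')\le\varphi(\bar x)$ for all $d'$ near $d$ and all small $t>0$. The inequality is strict if $\varphi$ is an objective.}

Indeed, $\varphi(\bar x+t_0d)<\varphi(\bar x)$ for some $t_0>0$. By continuity, this remains true for $d'$ near $d$. Now use quasiconvexity, respectively semistrict quasiconvexity.

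\smallskip
(a) If a nontrivial nonnegative combination of the gradients from $\Phi_1$ vanishes, apply (I). Otherwise, by Gordan's theorem, there is $u$ with $\ip{\nabla\varphi(\bar x)}{u}<0$ for all $\varphi\in\Phi_1$. Let $d$ be critical, and suppose that $\varphi''_-(\bar x,d)<0$ for all $\varphi\in\Phi_0$. Put $d'=d+\varepsilon u$ with a small $\varepsilon>0$. Then $\ip{\nabla\varphi(\bar x)}{d'}<0$ for $\varphi\in\Phi_1$, and (II) applies to every $\varphi\in\Phi_0$. So, for small $t>0$, the point $\bar x+td'$ is feasible and improves all objectives, a contradiction. Hence $\varphi''_-(\bar x,d)\ge0$ for some $\varphi\in\Phi_0$. Give this function the multiplier $1$, and all others the multiplier $0$.

\smallskip
(b) Consider the system
\[
\ip{\nabla f_i(\bar x)}{u}<0\quad(f_i\in\Phi_1),\qquad\ip{\nabla g_j(\bar x)}{u}\le0\quad(g_j\in\Phi_1).
\]
If it has no solution, then it contains a strict inequality. Motzkin's theorem gives $(\lambda,\mu)\ge0$ supported on $\Phi_1$ with $\lambda\ne0$ and $\nabla L(\bar x,\lambda,\mu)=0$. By (I), this pair serves all critical directions.

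Otherwise, let $u$ be a solution. Then $u\in\Lambda(\bar x)$. Let $d$ be critical, and suppose that $(f_i)''_-(\bar x,d)<0$ for all $f_i\in\Phi_0$. For $\varepsilon>0$, the vector $d+\varepsilon u$ belongs to $\Lambda(\bar x)=T(\bar x)$ and satisfies the strict inequalities of the system. Hence, arbitrarily close to $d$, there is a vector $d'=\alpha(y-\bar x)$ with $\alpha\ge0$, $y\in S$, which satisfies them too. For small $t>0$, the point $\bar x+td'$ lies in $S$ and improves every $f_i\in\Phi_1$. By (II), it also improves every $f_i\in\Phi_0$, a contradiction. So $(f_i)''_-(\bar x,d)\ge0$ for some $f_i\in\Phi_0$, and $(e_i,0)$ is a second-order multiplier for $d$.

\smallskip
(c) Suppose that $y\in S$ and $f_i(y)<f_i(\bar x)$ for all $i$. By Lemma \ref{lgrad}, the direction $d=y-\bar x$ is critical. Take a second-order multiplier for $d$ with $\lambda\ne0$. As in (I), the gradient of every function with a positive multiplier is orthogonal to $d$. Second-order pseudoconvexity gives $f_i''(\bar x,d)<0$ when $\lambda_i>0$. Quasiconvexity gives $(g_j)''_-(\bar x,d)\le0$ when $\mu_j>0$. This contradicts (\ref{so}).

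\smallskip
(d) Let $u\in\Lambda(\bar x)\setminus T(\bar x)$. Since $T(\bar x)$ is a closed convex cone, there is a vector $a$ with $\ip au<0\le\ip av$ for all $v\in T(\bar x)$. Put $f_i(x)=\ip ax$ for all $i$. Then $\bar x$ is weakly efficient. If $\lambda\ne0$ and $\mu$ is supported on $A(\bar x)$, then $\ip{\nabla L(\bar x,\lambda,\mu)}{u}<0$, so (\ref{so}) fails.
\end{proof}

The following example shows that (b) applies where the CQs of \cite{iv13,iv14} fail. It also shows that (b) depends on the generalized convexity of the objective.

\begin{example}
Let $X=\R^2$, $g_1=-x_2$, $g_2=(x_1^2-x_2)^3$ and $\bar x=(0,0)$. The constraints are quasiconvex, $S=\{x\mid x_2\ge x_1^2\}$, and $T(\bar x)=\Lambda(\bar x)=\{d\mid d_2\ge0\}$. So Theorem \ref{second}(b) applies to all second-order pseudoconvex objectives.

SOMFCQ fails, because the first and second derivatives of $g_2$ vanish at $\bar x$. In the direction $d=(1,0)$, the second-order Zangwill CQ of \cite{iv14} requires the sets
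\begin{gather*}
{\rm cl}\,\{z\mid td+t^2z/2\in S\text{ for all small }t>0\}=\{z\mid z_2\ge2\},\\
\{z\mid\ip{\nabla g_j(\bar x)}{z}+g_j''(\bar x,d)\le0,\ j=1,2\}=\{z\mid z_2\ge0\}
\end{gather*}
to coincide. So it fails as well.

The function $f=x_2-x_1^2/2$ is not quasiconvex, and $\bar x$ minimizes it over $S$. For this objective, the direction $d=(1,0)$ is critical and the sum in (\ref{so}) equals $-\lambda$. Hence there is no second-order multiplier for $d$ with $\lambda\ne0$.
\end{example}

\section{Necessary and sufficient conditions for efficiency}\label{s5}

In this section, we pass from weakly efficient to efficient points. A feasible point is efficient exactly when it solves all problems (P$_l$). These problems may violate the usual CQs even if the constraints of (VP) satisfy them, but Theorem \ref{main} still applies.

\begin{theorem}\label{eff}
Under the hypotheses of Theorem \ref{main}, a feasible point $\bar x$ is efficient if and only if, for every $l\in\{1,\dots,n\}$, at least one of the following conditions holds:

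{\rm(i)} $\bar x$ minimizes $f_l$ over $X$;

{\rm(ii)} there are sequences $x^k\to\bar x$ in $X$, $\lambda^k\in\R^n_+$ and $\mu^k\in\R^{(J)}_+$ which satisfy {\rm(\ref{n1})} and
\[
\lambda^k_l\norm{\nabla f_l(x^k)}=1,\qquad\lambda^k_i\,[f_i(x^k)-f_i(\bar x)]\ge0\quad\text{for all }i\ne l\text{ and all }k.
\]
\end{theorem}
\begin{proof}
Each problem (P$_l$) satisfies the hypotheses of Theorem \ref{main} with one objective, and (ii) is NKKT for this problem. Hence $\bar x$ solves (P$_l$) if and only if (i) or (ii) holds.
\end{proof}

The theorem also detects efficient points with unbounded trade-offs.

\begin{example}
Consider the point $\bar x=(0,0,0)$ in Example \ref{ex1}. On the feasible line we have $f=(\theta^4,(1-\theta)^4)$, so the trade-off between the objectives is unbounded at $\bar x$. For $l=1$, condition (ii) holds with the sequences of Example \ref{ex1}, in which $\lambda^k_2=0$. For $l=2$, take $x^k=(0,-k^{-3},k^{-1})$, $k\ge2$. The functions $\psi_1$, $\psi_2$, $g_1$, $g_2$ are positive at $x^k$. In particular, $f_1(x^k)>f_1(\bar x)$. Moreover,
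\[
(k-1)\nabla\psi_1(x^k)+\nabla\psi_2(x^k)+\frac{k^{10}}{8}\,[\nabla g_1(x^k)+\nabla g_2(x^k)]=0.
\]
Since $\nabla f_i(x^k)$ is a positive multiple of $\nabla\psi_i(x^k)$, rescaling gives (ii). By Theorem \ref{eff}, $\bar x$ is efficient.
\end{example}

\end{document}
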